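\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\def\P{\mathbb{P}}\def\Q{\mathbb{Q}}\def\E{\mathbb{E}}\def\R{\mathbb{R}}
\def\F{\mathbb{F}}\def\G{\mathbb{G}}\def\1{\mathds{1}}
\def\Fc{\mathcal{F}}\def\Gc{\mathcal{G}}\def\Hc{\mathcal{H}}\def\Jc{\mathcal{J}}
\def\Kc{\mathcal{K}}\def\Mc{\mathcal{M}}\def\Rc{\mathcal{R}}\def\Vc{\mathcal{V}}
\def\Wc{\mathcal{W}}\def\Ec{\mathcal{E}}\def\Bc{\mathcal{B}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{Comparison and Recovery of Private Information\\ in a Default Model}
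\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a market with one risky asset, which may jump at a default time, and agents with arbitrary private filtrations. The coefficients are bounded and the volatility is bounded away from zero. We ask what optimal investment reveals about the information of an agent. We first prove a Blackwell theorem for portfolio choice. For a fixed logarithmic, power or exponential utility, one agent does at least as well as another for every capital, public endowment and leverage limit if and only if she can simulate the other's information in real time. We then show that, under any single bound on the amount invested, the initial exponential indifference prices of bounded public claims determine the beliefs and the flow of information of the agent, exactly up to the equivalence of Hoover and Keisler. If the bound is removed, and if the jump size and the intensity stay away from zero before default, the prices of claims on the asset and the default determine exactly the corresponding object under the minimal entropy martingale measure. In both settings we deduce when the information price of Lim and Quenez vanishes for all claims.
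\end{abstract}

\section{Introduction}

Two investors who trade the same asset with different information reach different expected utilities, and they put different prices on the same claim. Lim and Quenez \cite{LQ} study this in a market where the stock jumps at a default time and remains tradable. They treat an insider and an agent who sees only the price and the default. They approximate the value functions by letting a bound $k$ on the strategies tend to infinity, and they call the difference between the two exponential indifference prices the information price. In this paper we address the converse problem: what do these values and prices say about the information behind them? The bound $k$ turns out to be decisive.

The value of information to an investor has a large literature. Pikovsky and Karatzas \cite{PK} and Amendinger \emph{et al.} \cite{ABS} compute it for an initial signal, and Mania and Santacroce \cite{MSa} study when partial information is sufficient for exponential hedging. Cabrales \emph{et al.} \cite{CGS} rank signals by a family of static investment problems and obtain an order given by entropy. The order of Blackwell \cite{Bl} is much more demanding, since it is defined by all decision problems. Its sequential versions are due to Greenshtein \cite{Gr} and de Oliveira \cite{dO}, and its large sample version to Mu \emph{et al.} \cite{MPST}.

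The recovery of information from behavior has mostly been studied with tests designed for that purpose. Takeoka \cite{Ta} and Dillenberger \emph{et al.} \cite{DLST} use preferences over menus, and Chambers and Lambert \cite{CL} reward successive reports. The natural object to recover is the adapted distribution of Hoover and Keisler \cite{HK}. It records the agent's beliefs, her beliefs about her future beliefs, and so on. Backhoff-Veraguas \emph{et al.} \cite{BBBE} prove that hedging and utility maximization are stable for an adapted distance, which is the direction opposite to ours. Briand \emph{et al.} \cite{BCHMP} recover the generator of a backward stochastic differential equation from its solutions, but there the filtration is known and all terminal conditions are available. Here the filtration is unknown and claims depend on public data only.

We first study limits on the proportion of wealth invested. We show that trading the single asset approximates every finite sequential decision problem. Consequently the portfolio problems of one fixed utility function generate the whole sequential Blackwell order (Theorem \ref{thm:order}). We then study the exponential utility with one limit on the amount invested. The initial indifference prices determine the adapted distribution under the agent's own probability, and time averages of adapted functions can be approximated from finitely many prices, uniformly over agents (Theorem \ref{thm:bounded}). Without a limit, and with nondegenerate default risk, the prices determine exactly the adapted distribution under the minimal entropy martingale measure (Theorem \ref{thm:general}). No Markov property or continuity of the coefficients is assumed. To our knowledge these three theorems are new.

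The main tool is a claim with a large and rapidly alternating exposure to the asset. It keeps the agent close to her position limits, in a direction known in advance, and so suspends the use of her information. We then release her during short intervals of our choice. The device resembles the dither of control engineering \cite{ZS}, and the short time expansions are in the spirit of \cite{BCHMP}.

The paper is organized as follows. Section 2 describes the model. Section 3 gives the main tool. Section 4 proves the comparison theorem and Section 5 the two recovery theorems. Section 6 applies them to the information price. The longer proofs are in the Appendix.

\section{The model}

We fix a horizon $T$ and a constant $\kappa\ge1$. An \emph{agent} is a probability space $(\Omega,\Fc,\P)$ with a filtration $\F$ satisfying the usual conditions, which carries:
\begin{itemize}
\item an $\F$-Brownian motion $W$ and a predictable process $\theta$;
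\item a stopping time $\tau>0$ and a predictable process $\lambda$ such that $N_t-\int_0^t\lambda_udu$ is a martingale, where $N_t=\1_{\tau\le t}$;
\item an $\Fc_T$-measurable variable $Y$ with values in a fixed measurable space.
\end{itemize}
The variable $Y$ stands for any other fact on which a contract can be written, and it may be constant. The $\sigma$-field $\Fc_0$ need not be trivial. We write $\E_t=\E[\,\cdot\,|\Fc_t]$. The riskless asset is equal to $1$ and the risky asset satisfies $dS_t=S_{t^-}dR_t$, where
\[
dR_t=\sigma_tdX_t+\beta_tdN_t,\qquad X_t=W_t+\int_0^t\theta_udu .
\]
The following assumption holds throughout.

\begin{Assumption}\label{ass}
The coefficients $\sigma$ and $\beta$ are predictable functionals of the path of $(X,N)$, common to all agents. Moreover $1/\kappa\le\sigma\le\kappa$, $-1<\beta\le\kappa$, $|\theta|\le\kappa$ and $0\le\lambda\le\kappa$.
\end{Assumption}

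Apart from the lower bound on $\sigma$, this contains the model of \cite[Section 5]{LQ}. There the drift is $\mu=\sigma\theta$, and observing $(X,N)$ amounts to observing $(S,N)$.

We call $O=(X,N,Y)$ the outcome. A measurable function of $O$ is \emph{public}. It is \emph{known at $t$} if it depends only on $(X,N)$ up to time $t$. A \emph{claim} is a bounded public variable $\xi$, and a \emph{weight} is a variable $w=e^{-\xi}$ with $\xi$ a claim. By Girsanov's theorem, all the laws of $(X,N)$ are dominated by the law under which $X$ is a Brownian motion and $\tau$ an independent exponential time. Hence stochastic integrals of public integrands are given by the same function of $O$ for all agents.

\begin{Definition}\label{def:order}
Agent 1 is \emph{better informed} than agent 2 if the following holds for all dates $0\le t_1<\dots<t_n<T$. Given finitely valued $\Fc^2_{t_j}$-measurable variables $a_j$, there are $\Fc^1_{t_j}\vee\sigma(\zeta)$-measurable variables $a'_j$, with $\zeta$ an independent uniform variable, such that $(O,a')$ for agent 1 has the law of $(O,a)$ for agent 2.
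\end{Definition}

A \emph{decision problem} consists of such dates, a finite set $A$ and a claim $f(a,O)$ for each $a\in A^n$. Its value $v$ is the supremum of $\E[f(a,O)]$ over $\Fc_{t_j}$-measurable actions $a_j$. The next lemma is Blackwell's separation argument.

\begin{Lemma}\label{lem:black}
Agent 1 is better informed than agent 2 if and only if $v^1\ge v^2$ in every decision problem.
\end{Lemma}

\begin{proof}
Necessity follows by conditioning on $\zeta$. Conversely, payoffs which do not depend on $a$ show that $O$ has the same law for both agents. A randomized rule of agent 1 is a family $(\rho_a)_{a\in A^n}$ of nonnegative variables with sum $1$, such that $\sum_{a_{j+1},\dots,a_n}\rho_a$ is $\Fc^1_{t_j}$-measurable for each $j$. Every such rule can be realized with $\zeta$. The rules form a convex weakly compact subset of $L^2$, and so do their images $(\E^1[\rho_a|O])_a$. Suppose that the conditional law given $O$ of some actions of agent 2 lies outside this set. A separating functional, truncated at a high level, is then a payoff with $v^2>v^1$.
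\end{proof}

\begin{Definition}
An \emph{adapted function} is an expression built from claims by finitely many sums, products and operations $\E_t$. Two agents have the \emph{same adapted distribution} if each adapted function has the same expectation for both.
\end{Definition}

By polynomial approximation and a monotone class argument, this is the notion of \cite{HK}. To compare two agents we use the disjoint union $\Omega^1\sqcup\Omega^2$ with the probability $(\P^1+\P^2)/2$. On it, $\Fc_t$ consists of the sets whose traces belong to $\Fc^1_t$ and $\Fc^2_t$, so that $\E_t$ acts separately on each part. All $\sigma$-fields are completed.

\begin{Lemma}\label{lem:HK}
\begin{enumerate}
\item[(a)] Suppose that there are $\sigma$-fields $\Hc_t\subset\Fc_t$, not necessarily increasing, such that $O$ is $\Hc_T$-measurable, $\E_s$ maps $L^\infty(\Hc_t)$ into $L^\infty(\Hc_s)$ for $s\le t$, and $\P^1=\P^2$ on $\Hc_0$. Then the agents have the same adapted distribution.
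\item[(b)] Suppose that they have the same adapted distribution, and let $\Hc$ be generated by the adapted functions. Then $\P^1=\P^2$ on $\Hc$. If $g$ is bounded and $\Fc^i_t$-measurable, then $\E^i[g|\Hc]$ is $\Fc_t$-measurable on the whole union.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Consider the linear span of the products $h_1\cdots h_n$ with $h_j\in L^\infty(\Hc_{t_j})$. Conditioning successively from the latest date, we see that this algebra is stable under each $\E_t$, and that $\E_0$ maps it into $L^\infty(\Hc_0)$. It therefore contains the adapted functions, and $\E^1=\E^2$ on it.

(b) The adapted functions form an algebra which is dense in $L^2(\Hc)$. Hence $\P^1=\P^2$ on $\Hc$, and the orthogonal projection $\E_t$ leaves $L^2(\Hc)$ invariant. It therefore commutes with $\E[\,\cdot\,|\Hc]$. Finally $\E^i[g|\Hc]=\E[2g\1_{\Omega^i}|\Hc]$.
\end{proof}

The definition and the lemma also apply when each $\P^i$ is replaced by an equivalent probability. In the sequel, constants $C$ and error terms $O(\cdot)$ never depend on the agent or on the strategy.

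\section{Optimization over bounded strategies}

We treat together two problems, in which a strategy $\phi$ is a predictable process with values in an interval $I_u$. In the first, $\phi$ is a proportion of wealth, $k\ge1$ is an integer, and $\Ec$ denotes the stochastic exponential:
\begin{equation}\label{PI}
\begin{gathered}
I_u=\{\phi:|\phi|\le k,\ 1+\phi\beta_u\ge1/k\},\\
\Gamma^\phi_{s,t}=\Ec\Big(\int_s^\cdot\phi\,dR\Big)_t,\qquad J_{s,t}(x)=\esssup_\phi\E_s[x\Gamma^\phi_{s,t}].
\end{gathered}
\end{equation}
In the second, $\phi$ is an amount of money and $0<k<\infty$:
\begin{equation}\label{PII}
I_u=[-k,k],\qquad\Gamma^\phi_{s,t}=\exp\Big(-\int_s^t\phi\,dR\Big),\qquad J_{s,t}(x)=\essinf_\phi\E_s[x\Gamma^\phi_{s,t}].
\end{equation}
Here $x\ge0$ belongs to $L^2(\Fc_t)$. We write $J_t=J_{t,T}$, and we add the superscript $k$ when needed. For fixed $k$, the conditional moments of $\Gamma^\phi_{s,t}$ of any given real order are uniformly bounded.

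The dynamic programming principle, proved by pasting strategies as in \cite[Appendix A]{LQ}, gives $J_s=J_{s,t}\circ J_t$. It also shows that $\E[J_0(x)]$ is the optimal value of $\E[x\Gamma^\phi_{0,T}]$. The operator $J_{s,t}$ is local on $\Fc_s$ and commutes with bounded nonnegative $\Fc_s$-measurable factors. By the Cauchy--Schwarz inequality,
\begin{equation}\label{lip}
\|J_{s,t}(x)-J_{s,t}(y)\|_2\le\sup_\phi\big\|\E_s[(\Gamma^\phi_{s,t})^2]\big\|_\infty^{1/2}\,\|x-y\|_2 .
\end{equation}

Below, a symbol such as $J_t(w)$ stands for one random variable for each agent.

\begin{Definition}
We write $x\in\Jc_t$ if, for each $\delta>0$, there are finitely many weights $w_i$ and probabilities $q_i$ such that
\[
\sum_iq_i\|J_t(w_i)-x\|_2\le\delta\quad\text{for every agent.}
\]
We denote by $\Vc_t$ the closed linear span of the $J_t(w)$ for the norm $\sup_{\rm agents}\|\cdot\|_2$.
\end{Definition}

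Clearly $\Jc_t\subset\Vc_t$. Given $x\in\Jc_t$ and finitely many agents, a single $J_t(w)$ approximates $x$ for all of them, as one sees by summing over these agents. We shall use three elementary properties.
\begin{enumerate}
\item[(J1)] The definition is unchanged if the $J_t(w_i)$ are replaced by elements of $\Jc_t$.
\item[(J2)] If $x_i\in\Jc_t$, and if the finite partition $(A_i)$ and the bounded factors $a_i\ge0$ are known at $t$, then $\sum_i\1_{A_i}a_ix_i\in\Jc_t$. When the $x_i$ are uniformly bounded, it is enough that the $a_i$ have uniformly bounded fourth moments.
\item[(J3)] $J_{s,t}(\Jc_t)\subset\Jc_s$.
\end{enumerate}
The first follows by composing the probabilities, the second from locality and truncation, and the third from dynamic programming and \eqref{lip}.

The next result says that a suitable claim makes the agent value the future as if she could not trade.

\begin{Proposition}\label{prop:freeze}
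In both problems, if $s<t$ and $x_1,\dots,x_m\in\Jc_t$, then $\E_s[x_1+\dots+x_m]\in\Jc_s$. In particular $\E_s$ maps $\Vc_t$ into $\Vc_s$, and $1\in\Jc_s$.
\end{Proposition}

\noindent The proof is given in Appendix A.

\section{Comparison of agents for the classical utilities}

In this section we use problem \eqref{PI}. Let $U$ be a strictly concave $C^1$ function on $(0,\infty)$ or on $\R$, whose derivative has range $(0,\infty)$. The logarithmic, power and exponential utilities are examples. An \emph{endowment} is a claim with values in a compact subset of the domain of $U$. For a capital $x_0>0$ we set
\[
V^k(x_0,\xi)=\sup_\phi\E\big[U(x_0\Gamma^\phi_{0,T}+\xi)\big].
\]

\begin{Theorem}\label{thm:order}
Fix $U$. For two agents, the following assertions are equivalent:
\begin{enumerate}
\item[(i)] $V^k_1(x_0,\xi)\ge V^k_2(x_0,\xi)$ for all integers $k\ge1$, all $x_0>0$ and all endowments $\xi$;
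\item[(ii)] agent 1 is better informed than agent 2.
\end{enumerate}
\end{Theorem}

The proof rests on the following universality property.

\begin{Proposition}\label{prop:univ}
Consider finitely many agents, a decision problem whose payoffs are weights, and $\delta>0$. For all large $k$ there is a weight $w$ such that $|\E[J^k_0(w)]-v|\le\delta$ for each of these agents.
\end{Proposition}

\begin{proof}
Let $\|\cdot\|$ be the sum of the $L^2$ norms for these agents. Put $\delta^k_t(x)=\inf_w\|J^k_t(w)-x\|$, and let $\Rc_t$ be the set of bounded $\Fc_t$-measurable $x\ge0$ such that $\delta^k_t(x)\to0$ as $k\to\infty$. This set is stable under bounded limits in $L^2$, and $\Rc_T$ contains the weights. Proposition \ref{prop:freeze} gives
\begin{equation}\label{contr}
\delta^k_s(\E_sx)\le\delta^k_t(x),\qquad s\le t .
\end{equation}

Let $x,y\in\Rc_u$ and $t<u$, and write $x_t=\E_tx$, $y_t=\E_ty$. We show that $x_t\vee y_t\in\Rc_t$. Let $\eta=1$ where $\beta\ge0$ and $\eta=-1$ elsewhere, and put
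\begin{equation}\label{Z}
Z_h=h^{-1/2}\int_t^{t+h}\eta\,dX,\qquad Z=h^{-1/2}\int_t^{t+h}\eta\,dW .
\end{equation}
The variable $Z$ is standard Gaussian and independent of $\Fc_t$, and $|Z_h-Z|\le\kappa\sqrt h$. Fix $\ell>0$ and take
\[
h=(\kappa\ell/k)^2,\qquad B=\{Z_h>\ell/2\},\qquad z=\1_Bx_t+\1_{B^c}y_t .
\]
With $C$ independent of $k$, every strategy satisfies $\E_t\Gamma^\phi_{t,t+h}\le e^{Ckh}$ and $\E_t(\Gamma^\phi_{t,t+h})^2\le e^{Ck^2h}$. Here $kh\to0$, while $k^2h$ is constant. By locality, \eqref{lip} and \eqref{contr},
\[
\delta^k_t\big(J^k_{t,t+h}(z)\big)\le C_\ell\big(\delta^k_u(x)+\delta^k_u(y)+\|x_{t+h}-x_t\|+\|y_{t+h}-y_t\|\big),
\]
which tends to $0$ because the filtrations are right-continuous.

Let $q=\P(Z>\ell/2)$. The strategy $0$ yields at least $(1-q-o(1))y_t$. The strategy $\phi=\eta\ell/(\sigma\sqrt h)$ is allowed, since $|\phi|\le k$ and $\phi\beta\ge0$. It satisfies $\Gamma^\phi_{t,t+h}\ge e^{\ell Z_h-\ell^2/2}$, so it yields at least $(1-q-o(1))x_t$. Hence
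\[
(1-q-o(1))(x_t\vee y_t)\le J^k_{t,t+h}(z)\le e^{Ckh}(x_t\vee y_t).
\]
Letting $k\to\infty$ and then $\ell\to\infty$, we get $x_t\vee y_t\in\Rc_t$.

More generally, $\max_{i\le m}\E_tx_i\in\Rc_t$ when $x_1,\dots,x_m\in\Rc_u$. Indeed, by induction we may apply the above to $\max_{i<m}\E_{t'}x_i$ and $\E_{t'}x_m$ for $t<t'<u$, and then let $t'\downarrow t$. Now $v=\E[v_1]$, where $v_{n+1}=f$ and
\[
v_j(a_1,\dots,a_{j-1})=\max_{a_j}\E_{t_j}[v_{j+1}(a_1,\dots,a_j)].
\]
Backward induction gives $v_1\in\Rc_{t_1}$, and so $\E_0v_1\in\Rc_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
By concavity, $(U(x_0\Gamma+\xi)-U(\xi))/x_0$ increases to $U'(\xi)\Gamma$ as $x_0\downarrow0$. Exchanging two suprema, we get
\[
V^k(x_0,\xi)=\E[U(\xi)]+x_0\E[J^k_0(U'(\xi))]+o(x_0).
\]
Assume (i). The first term shows that $\E^1U(\xi)\ge\E^2U(\xi)$ for all $\xi$, which forces the two laws of $O$ to agree. Every weight has the form $U'(\xi)$, so the second term gives $\E^1J^k_0(w)\ge\E^2J^k_0(w)$ for all $k$ and $w$. After adding a constant to the payoffs, Proposition \ref{prop:univ} yields $v^1\ge v^2$ in every decision problem. Lemma \ref{lem:black} gives (ii).

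Assume (ii). A strategy of agent 2 is a limit in $L^2(dt\otimes d\P^2)$ of projections on $I$ of finitely valued simple processes $\sum_ja_j\1_{(t_j,t_{j+1}]}$. The expected utilities converge by the moment bounds. For such a strategy the terminal utility is a function of $(O,a)$. Agent 1 obtains the same expected utility with $a'$, and at least as much for some fixed value of $\zeta$.
\end{proof}

\section{Exponential utility and indifference pricing}

We now use problem \eqref{PII}. Replacing $(\xi,k)$ by $(\gamma\xi,\gamma k)$, we may assume that the common risk aversion $\gamma$ is $1$. The Hodges buying price of a claim, quoted before $\Fc_0$ is observed, is
\[
p^k(\xi)=\log\frac{\E[J^k_0(1)]}{\E[J^k_0(e^{-\xi})]} .
\]

\subsection{Bounded strategies}

We define time averages of adapted functions, called \emph{tests}, by induction. A claim is a test of date $T$. If $y_1,\dots,y_m$ are tests of dates at least $b$, if $0\le a<b$ and if $g$ is continuous, then
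\[
\int_a^bg(\E_ty_1,\dots,\E_ty_m)\,dt
\]
is a test of date $a$.

\begin{Theorem}\label{thm:bounded}
Fix $k\in(0,\infty)$.
\begin{enumerate}
\item[(a)] Two agents have the same price $p^k(\xi)$ for every claim $\xi$ if and only if they have the same adapted distribution.
\item[(b)] For each test $y$ and each $\delta>0$, there are finitely many claims $\xi_i$ and numbers $c_i,c'_i$ such that, for every agent,
\[
\Big|\E[y]-\frac{\sum_ic_ie^{-p^k(\xi_i)}}{\sum_ic'_ie^{-p^k(\xi_i)}}\Big|\le\delta ,
\]
and the denominator is at least $1/2$.
\end{enumerate}
\end{Theorem}

By (b), if the prices of a sequence of agents converge to those of an agent, then so do the expectations of all tests. The claims that we construct are large and oscillate rapidly, and we do not assert any useful rate. We need one more lemma, proved in Appendix B.

\begin{Lemma}\label{lem:abs}
If $a<b$ and $y\in\Vc_b$, then $\E_a\int_a^b|\E_ty|\,dt\in\Vc_a$.
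\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
(b) On a cube of $\R^m$, the absolute values of affine functions span a dense subspace of the continuous functions. Indeed, their closed span contains the powers of linear forms, and hence the polynomials. By Lemma \ref{lem:abs}, Proposition \ref{prop:freeze} and induction, each test $y$ of date $a$ satisfies $\E_sy\in\Vc_s$ for $s\le a$. Thus $\E[y]$ is approximated, uniformly over agents, by sums
\[
\sum_ic_i\E[J_0(e^{-\xi_i})]=\E[J_0(1)]\sum_ic_ie^{-p^k(\xi_i)} .
\]
We apply this also to the test $1$ and divide. The bound on the denominator follows from $\E[J_0(1)]\le1$.

(a) Suppose that the prices agree. The approximation of the test $1$ shows that $\E^1J_0(1)=\E^2J_0(1)$. Hence $\E^1J_0(w)=\E^2J_0(w)$ for all $w$.

Let $\Wc_t$ be the closed span of the $J_t(w)$ in $L^2(\Omega^1\sqcup\Omega^2)$. We have $\Wc_T=L^2(\sigma(O))$. Let $t<b\le T$ and $y\in\Vc_b$. Lemma \ref{lem:abs}, applied to $\E_{t+h}y$, gives
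\[
|\E_ty|=\lim_{h\downarrow0}\frac1h\E_t\int_t^{t+h}|\E_uy|\,du\in\Wc_t .
\]
Such variables $\E_ty$ are dense in $\Wc_t$, because $|J_t(w)-\E_tJ_b(w)|\le C\sqrt{b-t}$. So $\Wc_t$ is a closed vector lattice containing $1$, that is, $\Wc_t=L^2(\Hc_t)$ for a $\sigma$-field $\Hc_t\subset\Fc_t$. By Proposition \ref{prop:freeze}, $\E_s\Wc_t\subset\Wc_s$. Since $\E^1=\E^2$ on $\Wc_0$, Lemma \ref{lem:HK}(a) applies.

Conversely, suppose that the adapted distributions agree. By the moment bounds, it is enough to optimize over simple strategies $\sum_j\phi_j\1_{(t_j,t_{j+1}]}$. Given one for agent 1, the variables $\E^1[\phi_j|\Hc]$ define a strategy for agent 2, by Lemma \ref{lem:HK}(b). Its cost is the same under $\P^1$ and $\P^2$, and by Jensen's inequality it does not exceed the original cost. Hence $\E^2J_0(w)\le\E^1J_0(w)$, and we conclude by symmetry.
\end{proof}

\subsection{General case}

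In this part $J=\lim_k\downarrow J^k$ and $p=\lim_kp^k$, as in \cite[Section 5.3]{LQ}. The dynamic programming principle passes to the limit by monotone convergence. Let $\Mc$ be the set of probabilities $\Q'\ll\P$ on $\Fc_T$ under which $R$ is a local martingale, and let $H$ denote relative entropy. The set $\Mc$ contains the measure $\Q^0$ with density $\Ec(-\int\nu\,dW)_T$, where $\nu=\theta+\beta\lambda/\sigma$ is bounded. Jensen's inequality under $\Q^0$ and the strategy $0$ give, when $\log z$ is bounded,
\begin{equation}\label{jensen}
\exp\big(\E_{\Q^0}[\log z|\Fc_s]-C(t-s)\big)\le J_{s,t}(z)\le\E_sz .
\end{equation}
We denote by $\Q$ the minimal entropy martingale measure, which minimizes $H(\cdot|\P)$ over $\Mc$ and is equivalent to $\P$.

\begin{Assumption}\label{ass2}
The variable $Y$ is constant, and $|\beta|\ge1/\kappa$ and $\lambda\ge1/\kappa$ on $[0,\tau]$.
\end{Assumption}

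\begin{Theorem}\label{thm:general}
Two agents satisfying Assumption \ref{ass2} have the same price $p(\xi)$ for every claim $\xi$ if and only if they have the same adapted distribution under their minimal entropy martingale measures $\Q^1$ and $\Q^2$.
\end{Theorem}

For any bounded $\Fc_T$-measurable $y$, we define $p(y)$ by the same formula, and we put $p_t(y)=\log(J_t(1)/J_t(e^{-y}))$. Then $p_s\circ p_t=p_s$ for $s\le t$, and $p\circ p_t=p$. The first lemma below is essentially known (see \cite{MSc}). The second is where the default risk is used. Both are proved in Appendix C.

\begin{Lemma}\label{lem:dual}
For every agent and every bounded $\Fc_T$-measurable $y$:
\begin{enumerate}
\item[(a)] $p(y)=\min_{\Q'\in\Mc}\{H(\Q'|\Q)+\E_{\Q'}y\}$, and $e^{-p(y)}=\E_\Q[e^{-p_0(y)}]$;
\item[(b)] $-\log\E_\Q[e^{-y}|\Fc_t]\le p_t(y)\le\E_\Q[y|\Fc_t]$, and $p_t$ is continuous for bounded convergence in probability;
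\item[(c)] if $y$ is a function of $(X,N)$, then on $\{\tau\le t\}$ the price $p_t(y)$ equals a claim known at $t$, which does not depend on the agent.
\end{enumerate}
\end{Lemma}

\begin{Lemma}\label{lem:means}
Let Assumption \ref{ass2} hold. Let $t<T$, let $w,w'$ be weights, and put $x=J_t(w)$, $y=J_t(w')$. With the notation \eqref{Z}, let $c\in\R$, $B_h=\{Z_h>c\}$ and $q=\P(Z>c)$. As $h\downarrow0$, in probability,
\[
J_t(\1_{B_h}w+\1_{B_h^c}w')\longrightarrow
\begin{cases}x^qy^{1-q}&\text{on }\{x\ge y\},\\ qx+(1-q)y&\text{on }\{x\le y,\ \tau>t\}.\end{cases}
\]
\end{Lemma}

In the first case the agent hedges the event $B_h$. In the second, the hedge would expose her to a very large loss at default.

\begin{proof}[Proof of Theorem \ref{thm:general}]
We work on the union, under $(\Q^1+\Q^2)/2$. Suppose that the prices agree. Put $\pi_t(z)=J_t(z)/J_t(1)$. Let $\Kc_t$ be the smallest class which contains $\pi_t(w)$ for all weights $w$, and which is closed under convergence in probability with uniformly bounded logarithms. It contains $1$ and is stable under positive scalars. By Lemma \ref{lem:dual}(b), $\pi_s(\Kc_t)\subset\Kc_s$ for $s\le t$.

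We claim that $\Kc_t$ is stable under $(x,y)\mapsto x+y$ and $(x,y)\mapsto\sqrt{xy}$. This is clear for $t=T$. For $t<T$, by continuity in each argument, it is enough to treat $x=\pi_t(w)$ and $y=\pi_t(w')$. These variables are bounded above and away from zero. On $\{\tau>t\}$ we obtain the sum from Lemma \ref{lem:means} with the weights $w/q$ and $w'/(1-q)$, for $q$ close to $1$. We obtain the geometric mean with $q=1/2$ and the weights $Lw$ and $w'/L$, for $L$ large. On $\{\tau\le t\}$, Lemma \ref{lem:dual}(c) shows that the desired variable is itself a weight known at $t$. Pasting the weights on these two events proves the claim.

Let $\Bc_t$ be the closure of $\Kc_t-\Kc_t$ in $L^\infty$. For $x\in\Kc_t$ and $\alpha\downarrow0$ we have, uniformly,
\[
\sqrt{1+\alpha x}=1+\frac{\alpha x}2-\frac{\alpha^2x^2}8+O(\alpha^3),\qquad
\pi_s(1+\alpha x)=1+\alpha\E_\Q[x|\Fc_s]+O(\alpha^2).
\]
The first expansion gives $x^2\in\Bc_t$, so $\Bc_t$ is an algebra by polarization. It is therefore dense in $L^1(\Hc_t)$, where $\Hc_t=\sigma(\Kc_t)$. The second expansion, which follows from Lemma \ref{lem:dual}(b), shows that $\E_\Q[\,\cdot\,|\Fc_s]$ maps $L^1(\Hc_t)$ into $L^1(\Hc_s)$. By Lemma \ref{lem:dual}(a), $\E_{\Q^1}=\E_{\Q^2}$ on $\Kc_0$, and hence $\Q^1=\Q^2$ on $\Hc_0$. Lemma \ref{lem:HK}(a) applies.

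Conversely, suppose that the adapted distributions under $\Q^1$ and $\Q^2$ agree. Let $\Q'=D\cdot\Q^1\in\Mc^1$, and put $\bar D=\E_{\Q^1}[D|\Hc]$ and $\Q''=\bar D\cdot\Q^2$. Let $\Delta$ be the increment over $[s,t]$ of $R$ stopped when $|R|$ first exceeds $n$. It is a claim. For $g$ bounded and $\Fc^2_s$-measurable, put $\bar g=\E_{\Q^2}[g|\Hc]$. By Lemma \ref{lem:HK}(b),
\[
\E_{\Q^2}[\bar Dg\Delta]=\E_{\Q^1}[\bar D\bar g\Delta]=\E_{\Q'}[\bar g\Delta]=0 .
\]
So $\Q''\in\Mc^2$. Moreover $\E_{\Q''}\xi=\E_{\Q'}\xi$, and $H(\Q''|\Q^2)\le H(\Q'|\Q^1)$ by Jensen's inequality. Lemma \ref{lem:dual}(a) gives $p_2(\xi)\le p_1(\xi)$, and we conclude by symmetry.
\end{proof}

\begin{Remark}
The bound $k$ cannot be removed from Theorem \ref{thm:bounded}. Take $Y$ constant, $\lambda=0$ and $\theta=\Theta\1_{(T/2,T]}$, where $\Theta=\pm1$ is a fair sign independent of $W$. Let one agent learn $\Theta$ at $T/4$ and the other at $T/2$. The values of $\E[(\E_{T/3}X_T)^2]$ differ, so for each finite $k$ the agents disagree on the price of some claim. By Lemma \ref{lem:dual}(a), both limits $p(\xi)$ equal the expectation of $\xi$ under the Wiener measure.
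\end{Remark}

\section{The partial information case}

Let $Y$ be constant. We call a given agent the insider, and we let $\G$ be the usual augmentation of the filtration of $(X,N)$. Let $\tilde\theta$ and $\tilde\lambda$ be the $\G$-predictable projections of $\theta$ and $\lambda$. Then $\bar W=X-\int\tilde\theta\,du$ is a $\G$-Brownian motion and $\bar M=N-\int\tilde\lambda\,du$ is a $\G$-martingale. This defines a second agent, the classical agent, whose quantities carry a bar. She inherits Assumptions \ref{ass} and \ref{ass2} from the insider. The information prices of \cite{LQ} are
\[
d^k=\bar p^k-p^k,\qquad d=\bar p-p .
\]

\begin{Theorem}
\begin{enumerate}
\item[(a)] Let $0<k<\infty$. Then $d^k(\xi)=0$ for all claims if and only if $\theta=\tilde\theta$ and $\lambda=\tilde\lambda$, $dt\otimes d\P$-a.e. In all cases,
\[
\sup_\xi d^k(\xi)=\log\frac{\E[\bar J^k_0(1)]}{\E[J^k_0(1)]} ,
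\]
which is the cash value of the insider's information when no claim is held.
\item[(b)] If $\Q\ne\bar\Q$ on $\Gc_T$, then $d$ takes both signs. If $\Q=\bar\Q$ on $\Gc_T$, then $d(\xi)\le0$ for all claims. In particular $d$ cannot be nonnegative for all claims unless it vanishes.
\item[(c)] Under Assumption \ref{ass2}, $d(\xi)=0$ for all claims if and only if $\Q=\bar\Q$ on $\Gc_T$ and every $(\Q,\G)$-martingale is a $(\Q,\F)$-martingale.
\end{enumerate}
\end{Theorem}

\begin{proof}
Under a given probability, $\F$ and $\G$ yield the same adapted distribution if and only if every $\G$-martingale is an $\F$-martingale. Indeed, if $\E[\xi|\Fc_t]$ and $\E[\xi|\Gc_t]$ have the same second moment, they are equal. Conversely, if they are always equal, the adapted functions coincide by induction. With Theorem \ref{thm:general}, this proves (c).

(a) If every $\G$-martingale is an $\F$-martingale, then $\bar W-W$ and $\int(\lambda-\tilde\lambda)du$ are continuous martingales of finite variation, so they vanish. The converse holds because every $\G$-martingale is, up to a constant, a stochastic integral with respect to $\bar W$ and $\bar M$. This representation property holds under the dominating law of Section 2, and it is preserved by absolutely continuous changes of measure \cite[III.5.24]{JS}. Theorem \ref{thm:bounded} now gives the first statement. For the second, write, with $w=e^{-\xi}$,
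\[
d^k(\xi)=\log\frac{\E[\bar J^k_0(1)]}{\E[J^k_0(1)]}-\log\frac{\E[\bar J^k_0(w)]}{\E[J^k_0(w)]} .
\]
The last ratio is at least $1$, since the insider has more strategies. It can be made arbitrarily close to $1$, since $1\in\Jc_0$.

(b) By Lemma \ref{lem:dual}, $d(\alpha\xi)=\alpha(\E_{\bar\Q}\xi-\E_\Q\xi)+O(\alpha^2)$ as $\alpha\to0$, which gives the first statement. Suppose that $\Q=\bar\Q$ on $\Gc_T$. The restriction to $\Gc_T$ of any $\Q'\in\Mc$ belongs to $\bar\Mc$, and its entropy relative to $\bar\Q$ is at most $H(\Q'|\Q)$. Lemma \ref{lem:dual}(a) gives $\bar p\le p$.
\end{proof}

\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Proof of Proposition \ref{prop:freeze}}

We first prove that $\E_sx\in\Jc_s$ for $x\in\Jc_t$. By (J1) we may take $x=J_t(w)$, so that $0\le x\le K$ for a constant $K$.

Let $\varepsilon^1,\varepsilon^2,\dots$ be the Rademacher functions of $[s,t]$. They take the values $\pm1$ and are orthogonal in $L^2[s,t]$. Let $\phi^n_u$ be the right end point of $I_u$ when $\varepsilon^n_u=1$, and the left end point otherwise. For $L>0$ put
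\[
D^n=\exp\Big(L\int_s^t\varepsilon^ndW-\frac{L^2(t-s)}2\Big),\qquad
a^n=\frac{D^n}{\Gamma^{\phi^n}_{s,t}}\exp\Big(L\int_s^t\varepsilon^n\theta\,du\Big).
\]
Since $dX=dW+\theta\,du$, the factor $a^n$ is known at $t$. Its moments are uniformly bounded. By (J2) and (J3),
\[
z^n:=J_{s,t}(a^nx)\in\Jc_s .
\]
We compare $z^n$ successively with $\hat z^n=J_{s,t}(D^nx/\Gamma^{\phi^n}_{s,t})$, with $\E_s[D^nx]$ and with $\E_sx$.

By \eqref{lip} and H\"older's inequality, $\|z^n-\hat z^n\|_2\le C_L\|\int_s^t\varepsilon^n\theta\,du\|_4$. Bessel's inequality gives $\sum_n(\int_s^t\varepsilon^n\theta\,du)^2\le\kappa^2T^2$. Hence
\begin{equation}\label{A1}
\frac1m\sum_{n\le m}\|z^n-\hat z^n\|_2\le C_Lm^{-1/4}.
\end{equation}

Under $\P^n=D^n\cdot\P$, the process $W^n=W-L\int_s^\cdot\varepsilon^ndu$ is a Brownian motion on $[s,t]$, and $N$ keeps the intensity $\lambda$. Let $\phi$ be any strategy and $\psi=\phi-\phi^n$. By the choice of $\phi^n$, we have $\varepsilon^n\psi=-|\psi|$ and $|\psi|\le2k$. Let $\Lambda_u$ be the ratio $\Gamma^\phi_{s,u}/\Gamma^{\phi^n}_{s,u}$ in problem \eqref{PI}, and its inverse in problem \eqref{PII}. In both cases,
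\[
d\log\Lambda=\psi\sigma\,dW^n-L\sigma|\psi|\,du+b\,du+c\,dN,\qquad|b|+|c|\le C|\psi|,
\]
with $C$ independent of $L$. For $r\ge2$, the drift of $\Lambda^r$ under $\P^n$ is
\[
\Lambda^r\Big(\frac{r^2\psi^2\sigma^2}2-rL\sigma|\psi|+rb+\lambda(e^{rc}-1)\Big)\le\Lambda^r|\psi|\Big(C_r-\frac{rL}\kappa\Big).
\]
Choose $L=L(r)$ so that this is nonpositive. Then $\Lambda^r$ is a $\P^n$-supermartingale. Since $(\Lambda-1)^+\le\Lambda^r/r$, we obtain $\E^n_s[(\Lambda_t-1)^+]\le1/r$ for every strategy.

The variable $\hat z^n$ equals $\esssup_\phi\E^n_s[x\Lambda_t]$ in the first problem and $\essinf_\phi\E^n_s[x/\Lambda_t]$ in the second. The strategy $\phi^n$ gives $\Lambda=1$, and $1/\Lambda\ge1-(\Lambda-1)^+$. Therefore
\begin{equation}\label{A2}
|\hat z^n-\E_s[D^nx]|\le K/r .
\end{equation}

Finally $\E_s[D^nD^{n'}]=1$ for $n\ne n'$, so the variables $D^n-1$ are conditionally orthogonal. Bessel's inequality gives
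\begin{equation}\label{A3}
\sum_n\big(\E_s[D^nx]-\E_sx\big)^2\le K^2e^{L^2T}.
\end{equation}
By \eqref{A1}, \eqref{A2} and \eqref{A3}, for every agent,
\[
\frac1m\sum_{n\le m}\|z^n-\E_sx\|_2\le\frac Kr+C_Lm^{-1/4}.
\]
We take $r$ large and then $m$ large. By (J1), $\E_sx\in\Jc_s$.

We now treat a sum of two terms $x,y$, which we may again assume uniformly bounded. Let $\Phi$ be the Gaussian distribution function, and let $\rho^n=\pm1$ encode the $n$-th binary digit of $\Phi((X_t-X_s)/\sqrt{t-s})$. By (J2) and the first part,
\[
\E_s[x+y]+\E_s[\rho^n(x-y)]=\E_s[(1+\rho^n)x+(1-\rho^n)y]\in\Jc_s .
\]
Under the measure with density $D=\Ec(-\int_s^\cdot\theta\,dW)_t$, the $\rho^n$ are orthonormal given $\Fc_s$. Hence
\[
\sum_n\big(\E_s[\rho^n(x-y)]\big)^2\le\E_s[(x-y)^2/D]\le C .
\]
Averaging over $n$ and using (J1), we get $\E_s[x+y]\in\Jc_s$. Longer sums follow by induction, using intermediate dates between $s$ and $t$. \qed

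\section{Proof of Lemma \ref{lem:abs}}

By continuity we may take $y=x-x'$, where $x$ and $x'$ are finite sums of variables $J_b(w)$. They are uniformly bounded. We write $x_t=\E_tx$, and likewise for $x'$ and $y$. Let $t+h<b$ with $h\le1$, and put $\ell=h^{-1/4}$,
\[
g=(-1)\vee\Big(\frac1{\ell\sqrt h}\int_t^{t+h}\frac{dX}\sigma\Big)\wedge1,\qquad
z=(1+g)x_{t+h}+(1-g)x'_{t+h}.
\]
Since $z=\E_{t+h}[(1+g)x+(1-g)x']$, (J2) and Proposition \ref{prop:freeze} give $z\in\Jc_{t+h}$. Hence both $\E_tz$ and $J_{t,t+h}(z)$ belong to $\Jc_t$, and
\[
F_t:=\frac\ell{k\sqrt h}\big(\E_tz-J_{t,t+h}(z)\big)=\frac\ell{k\sqrt h}\esssup_\phi\E_t[z(1-\Gamma^\phi_{t,t+h})]\in\Vc_t .
\]

For a strategy $\phi$, let $G=\int_t^{t+h}\phi\sigma\,dW$. We have $\E_tG^2\le Ch$, and It\^o's formula gives $\E_t|\Gamma^\phi_{t,t+h}-1+G|\le Ch$. Put
\[
\delta_t^2=\E_t[(x_{t+h}-x_t)^2+(x'_{t+h}-x'_t)^2].
\]
The variable $z$ differs from $x_t+x'_t+gy_t$ by $O(\delta_t)$ in conditional $L^2$ norm. Therefore
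\[
\E_t[z(1-\Gamma^\phi_{t,t+h})]=y_t\E_t[gG]+O(h+\sqrt h\,\delta_t).
\]
Let $\hat Z=h^{-1/2}\int_t^{t+h}\sigma^{-1}dW$, whose conditional fourth moment is bounded. The inequality $(|u|-\ell)^+\le u^2/\ell$ shows that $\ell g-\hat Z$ is $O(\sqrt h+1/\ell)$ in conditional $L^2$ norm. Moreover $\E_t[\hat ZG]=h^{-1/2}\E_t\int_t^{t+h}\phi\,du$. Thus
\[
\frac\ell{\sqrt h}\E_t[z(1-\Gamma^\phi_{t,t+h})]=\frac{y_t}h\E_t\int_t^{t+h}\phi\,du+O(h^{1/4}+h^{-1/4}\delta_t).
\]
The first term on the right has supremum $k|y_t|$. Hence $F_t=|y_t|+O(h^{1/4}+h^{-1/4}\delta_t)$.

Take $h=(b-a)/n$ and $t_j=a+jh$ for $0\le j\le n-2$. Martingale increments are orthogonal, so $\sum_j\|\delta_{t_j}\|_2^2\le C$ and $\sum_jh\|\delta_{t_j}\|_2\le C\sqrt h$. The same bound controls the error of the Riemann sum of $|y_t|$. We obtain, for every agent,
\[
\Big\|\sum_jh\,\E_aF_{t_j}-\E_a\int_a^b|y_t|\,dt\Big\|_2\le Ch^{1/4}.
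\]
The sum belongs to $\Vc_a$ by Proposition \ref{prop:freeze}, and $\Vc_a$ is closed. \qed

\section{Proof of Lemmas \ref{lem:dual} and \ref{lem:means}}

We use the following result of \cite{Fr,DGRSSS,KS}. Let $R$ be a locally bounded semimartingale with an equivalent local martingale measure of finite entropy. Then the minimal entropy measure $\Q$ exists, is equivalent to $\P$, and satisfies
\[
\log\frac{d\Q}{d\P}=H(\Q|\P)-G^*_T ,
\]
where $G^*=\int\phi^*dR$ is a martingale under every $\Q'\in\Mc$ with $H(\Q'|\P)<\infty$. Moreover, the infimum of $\E[e^{-G_T}]$ over bounded processes $G=\int\phi\,dR$ is $e^{-H(\Q|\P)}$. A nontrivial $\Fc_0$ is covered by adding, before time $0$, an interval on which the filtration is trivial and $R$ is constant.

\begin{proof}[Proof of Lemma \ref{lem:dual}]
(a) Bounded strategies and bounded gains give the same infimum. Indeed, a bounded strategy can be stopped when its gain becomes large, and the costs converge by the moment bounds. If $|G|\le K$, we use $\phi\1_{|\phi|\le n}$, stopped when the absolute value of its gain exceeds $K+1$. These gains are bounded by $3K+1$ and converge to $G$ in probability. Applying the quoted result to the probability proportional to $e^{-y}\cdot\P$, we get
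\[
p(y)=\min_{\Q'\in\Mc}\{H(\Q'|\P)+\E_{\Q'}y\}-H(\Q|\P).
\]
If $H(\Q'|\P)<\infty$, the martingale property of $G^*$ gives $H(\Q'|\P)=H(\Q'|\Q)+H(\Q|\P)$. It remains to check that $H(\Q'|\Q)<\infty$ implies $H(\Q'|\P)<\infty$.

Under $\Q'$, the process $X$ has a drift $\theta'$ with $\int|\theta'|^2du<\infty$ a.s., $N$ has an intensity $\lambda'$, and $\sigma\theta'+\beta\lambda'=0$. By the Cauchy--Schwarz inequality, $\int|\phi^*\beta|\lambda'du<\infty$ a.s. So $G^*$ is a local $\Q'$-martingale. For a stopping time $\rho$, Jensen's inequality gives
\[
\log\frac{d\Q}{d\P}\Big|_{\Fc_\rho}\le\E_\Q\Big[\log\frac{d\Q}{d\P}\Big|\Fc_\rho\Big]=H(\Q|\P)-G^*_\rho .
\]
Along a sequence which localizes $G^*$ under $\Q'$, the entropy of $\Q'$ relative to $\P$ on $\Fc_\rho$ is thus at most $H(\Q'|\Q)+H(\Q|\P)$. Fatou's lemma gives $H(\Q'|\P)<\infty$.

This proves the first formula. It implies
\begin{equation}\label{C1}
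-\log\E_\Q[e^{-y}]\le p(y)\le\E_\Q y .
\end{equation}
For $\Fc_0$-measurable $y$ we have $e^{-p(\alpha y)}=\E[J_0(1)e^{-\alpha y}]/\E[J_0(1)]$. Differentiating at $\alpha=0$ and using \eqref{C1}, we see that $\Q$ has density $J_0(1)/\E[J_0(1)]$ on $\Fc_0$. The second formula follows.

(b) For $B\in\Fc_t$, the variable $y'=\1_B(y-p_t(y))$ satisfies $p_t(y')=0$, and so $p(y')=0$. By \eqref{C1}, $\E_\Q y'\ge0$ and $\E_\Q e^{-y'}\ge1$. Since $B$ is arbitrary, the two bounds follow. By H\"older's inequality $p_t$ is concave. Hence, for bounded $y,z$ and $0<\alpha<1$,
\[
p_t(z)\ge p_t(y)-2\alpha\|y\|_\infty-\alpha\log\E_\Q[e^{-(z-y)/\alpha}|\Fc_t].
\]
This inequality and the symmetric one give the continuity.

(c) Let $\hat y$ be obtained from $y$ by integrating the increments of $X$ after $t$ against the Wiener measure, with $N$ stopped at $t$. Under each $\Q'\in\Mc$, the process $X$ is a Brownian motion after $\tau$. So $\E_{\Q'}[\1_B(y-\hat y)]=0$ when $B\in\Fc_t$ and $B\subset\{\tau\le t\}$. By (a),
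\[
p(\1_B(p_t(y)-\hat y))=p(\1_B(y-\hat y))=0 .
\]
Take for $B$ the part of $\{\tau\le t\}$ where $p_t(y)-\hat y$ is positive, and then the part where it is negative. By \eqref{C1}, both are null.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:means}]
By \eqref{jensen}, $J_u(w)$ is a submartingale, bounded above and away from zero. It has an $\Fc_t$-measurable limit in $L^2$ as $u\downarrow t$, and both sides of \eqref{jensen} converge to this limit. Hence the limit is $J_t(w)$.

We must study $J_{t,t+h}(z)$, where $z=\1_{B_h}J_{t+h}(w)+\1_{B_h^c}J_{t+h}(w')$. Let $\chi$ be smooth, nondecreasing, and equal to $\1_{(c,\infty)}$ outside $[c-\delta,c+\delta]$. Put
\[
f=\chi\log x+(1-\chi)\log y,\qquad\Delta=\log z-f(Z).
\]
Limits are taken as $h\to0$ and then $\delta\to0$, and $C$ may depend on $\delta$. The variable $\Delta$ is uniformly bounded and tends to $0$ in $L^2$. Moreover $\E_tf(Z)$ tends to $\log(x^qy^{1-q})$, while $\E_te^{f(Z)}$ and $\E_tz$ tend to $qx+(1-q)y$.

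\emph{On $\{x\ge y\}$.} The lower bound follows from \eqref{jensen}, because the conditional density of $\Q^0$ on $[t,t+h]$ tends to $1$ in $L^2$. Since $f$ is nondecreasing,
\[
f(Z)=\E_tf(Z)+\int_t^{t+h}b\,\eta\,dW\quad\text{with }0\le b\le C/\sqrt h .
\]
The bounded strategy $\phi=\eta b/\sigma$ satisfies $\phi\beta\ge0$. Its gain is therefore at least $f(Z)-\E_tf(Z)-C\sqrt h$. This gives the upper bound
\[
J_{t,t+h}(z)\le\exp\big(\E_tf(Z)+C\sqrt h\big)\,\E_te^\Delta .
\]

\emph{On $\{x\le y,\ \tau>t\}$.} The upper bound follows from \eqref{jensen}. Since $f$ is nonincreasing,
\[
D:=\frac{e^{f(Z)}}{\E_te^{f(Z)}}=\Ec\Big(-\int_t^\cdot b\,\eta\,dW\Big)_{t+h}\quad\text{with }0\le b\le C/\sqrt h .
\]
Let $\P^D=D\cdot\P$. Starting from $\P^D$, define $\Q'$ on $[t,t+h]$ by adding to $W$ the drift $-\nu+\eta b\1_{u>\tau}$, and by replacing the intensity by
\[
\lambda'=\lambda+\frac{\sigma b}{|\beta|}\1_{u\le\tau}.
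\]
By Assumption \ref{ass2} the Girsanov kernels are bounded, and $1\le\lambda'/\lambda\le C/\sqrt h$ up to the default. Up to the default, the drift of $R$ under $\Q'$ is $\sigma(\theta-\eta b-\nu)+\beta\lambda'=0$. After the default it is $\sigma(\theta-\nu)=0$. So the gains of bounded strategies are $\Q'$-martingales.

We have $\Q'(\tau\le t+h|\Fc_t)\le C\sqrt h$ and $\int_t^{t+h}b^2du\le C$. Hence the conditional entropy of $\Q'$ relative to $\P^D$ is
\[
H_t=\E_{\Q'}\Big[\int_t^{t+h}\Big(\frac{(\nu-\eta b\1_{u>\tau})^2}2+\lambda'\log\frac{\lambda'}\lambda-\lambda'+\lambda\Big)du\,\Big|\,\Fc_t\Big]=O\Big(\sqrt h\log\frac1h\Big).
\]
Jensen's inequality under $\Q'$ gives
\[
\log J_{t,t+h}(z)\ge\log\E_te^{f(Z)}+\E_{\Q'}[\Delta|\Fc_t]-H_t .
\]
By Pinsker's inequality, $\E_{\Q'}[\Delta|\Fc_t]=\E_t[D\Delta]+O(\sqrt{H_t})$. The density $D$ is bounded independently of $h$ and $\delta$, so this tends to $0$. The lower bound follows.
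\end{proof}

\begin{thebibliography}{99}
\bibitem{ABS} Amendinger J., Becherer D. and Schweizer M. (2003): A monetary value for initial information in portfolio optimization, \emph{Finance Stoch.} 7.
\bibitem{BBBE} Backhoff-Veraguas J., Bartl D., Beiglb\"ock M. and Eder M. (2020): Adapted Wasserstein distances and stability in mathematical finance, \emph{Finance Stoch.} 24.
\bibitem{Bl} Blackwell D. (1953): Equivalent comparisons of experiments, \emph{Ann. Math. Statist.} 24.
\bibitem{BCHMP} Briand P., Coquet F., Hu Y., M\'emin J. and Peng S. (2000): A converse comparison theorem for BSDEs and related properties of $g$-expectation, \emph{Electron. Comm. Probab.} 5.
\bibitem{CGS} Cabrales A., Gossner O. and Serrano R. (2013): Entropy and the value of information for investors, \emph{Amer. Econ. Rev.} 103.
\bibitem{CL} Chambers C. and Lambert N. (2021): Dynamic belief elicitation, \emph{Econometrica} 89.
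\bibitem{DGRSSS} Delbaen F., Grandits P., Rheinl\"ander T., Samperi D., Schweizer M. and Stricker C. (2002): Exponential hedging and entropic penalties, \emph{Math. Finance} 12.
\bibitem{dO} de Oliveira H. (2018): Blackwell's informativeness theorem using diagrams, \emph{Games Econom. Behav.} 109.
\bibitem{DLST} Dillenberger D., Lleras J., Sadowski P. and Takeoka N. (2014): A theory of subjective learning, \emph{J. Econom. Theory} 153.
\bibitem{Fr} Frittelli M. (2000): The minimal entropy martingale measure and the valuation problem in incomplete markets, \emph{Math. Finance} 10.
\bibitem{Gr} Greenshtein E. (1996): Comparison of sequential experiments, \emph{Ann. Statist.} 24.
\bibitem{HK} Hoover D. and Keisler H.J. (1984): Adapted probability distributions, \emph{Trans. Amer. Math. Soc.} 286.
\bibitem{JS} Jacod J. and Shiryaev A. (2003): \emph{Limit Theorems for Stochastic Processes}, second edition, Springer.
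\bibitem{KS} Kabanov Y. and Stricker C. (2002): On the optimal portfolio for the exponential utility maximization: remarks to the six-author paper, \emph{Math. Finance} 12.
\bibitem{LQ} Lim T. and Quenez M.-C. (2010): Portfolio optimization in a default model under full/partial information, arXiv preprint.
\bibitem{MSa} Mania M. and Santacroce M. (2010): Exponential utility maximization under partial information, \emph{Finance Stoch.} 14.
\bibitem{MSc} Mania M. and Schweizer M. (2005): Dynamic exponential utility indifference valuation, \emph{Ann. Appl. Probab.} 15.
\bibitem{MPST} Mu X., Pomatto L., Strack P. and Tamuz O. (2021): From Blackwell dominance in large samples to R\'enyi divergences and back again, \emph{Econometrica} 89.
\bibitem{PK} Pikovsky I. and Karatzas I. (1996): Anticipative portfolio optimization, \emph{Adv. Appl. Probab.} 28.
\bibitem{Ta} Takeoka N. (2007): Subjective probability over a subjective decision tree, \emph{J. Econom. Theory} 136.
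\bibitem{ZS} Zames G. and Shneydor N. (1976): Dither in nonlinear systems, \emph{IEEE Trans. Automat. Control} 21.
\end{thebibliography}

\end{document}
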